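# Computationally Bounded Players Can Learn to Play Efficient Correlated Equilibria From Payoffs Alone, Assuming LWE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Completely uncoupled learning rules can make the frequencies of play match an efficient correlated equilibrium. Such play need not be an equilibrium at any given time, because a player may be able to predict the others. We close this gap for computationally bounded players, under the learning with errors (LWE) assumption. The players know the action sets and their own index, and they start together. They have no mediator, common signal or message channel. We give a completely uncoupled rule with the following property in every interdependent game with rational payoffs. Outside a set of periods of density zero, no single player can efficiently distinguish the current play from a fresh private recommendation of a welfare-maximizing correlated equilibrium. The main step is a construction of keys, independent of the game, that sample any distribution given by a polynomially long list of joint actions. The sampling uses no interaction and is private against each single player.

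## 1 Introduction

A learning rule is completely uncoupled when each player responds only to his own past actions and payoffs [FY06]. Rules of this kind can find pure Nash equilibria [You09], efficient pure Nash equilibria [PY12], and efficient action profiles [MYP14]. Marden [Mar13] extended this program to correlated behavior. His players learn cycles of actions whose frequencies form an efficient coarse correlated equilibrium. He closes by observing that play at a given time need not be such an equilibrium, and leaves this gap open.

The gap matters. Consider the game of Chicken:

| | C | D |
|---|---|---|
| **C** | 6, 6 | 2, 7 |
| **D** | 7, 2 | 0, 0 |

The efficient correlated equilibrium has the frequencies of the cycle (C,C), (C,C), (C,D), (D,C). Its welfare is 21/2, while no Nash equilibrium exceeds 28/3. But a player who knows the position in the cycle gains by deviating half of the time. The incentives in a correlated equilibrium [Aum74] require that each player know his own action and nothing more.

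Borowski, Marden and Shamma [BMS15] remove the cycles by giving the players a common random signal. A shared pseudorandom seed can play a similar role [Gos98, HPS14]. Either device hides the joint action from outsiders, but not from the players who use it. Private recommendations can be produced by imperfect monitoring [Leh91] or by cheap talk [Bar92, DHR00, HNR13]. With generic payoffs, however, monitoring is perfect, and the cheap talk protocols need a new conversation for each draw. If that conversation must be spelled out in actions, it takes up most of the time. Nor can a draw be reused, since the first payoff reveals it.

The contribution of this paper is a completely uncoupled rule that produces fresh private recommendations in almost every period (Theorem 1). We assume LWE, an interdependent game with rational payoffs, and synchronized players who know the action sets and their own index. For any fixed γ > 0, the players use only O(T^γ) of the first T periods to signal. In every other period they play an efficient correlated equilibrium. No polynomial-time unilateral deviation in those periods gains more than a negligible amount, even if it uses the whole history and the deviator's own memory.

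The main step (Theorem 2) is a pseudorandom correlation generator, in the sense of [BCG+19], for arbitrary distributions given by short lists, with privacy against one player. Such generators are known from LWE for *additive* correlations, in which the parties receive additive shares of a function of their private values [DHRW16, BCG+19]. Correlated equilibria generally lack this form. The general constructions known to us use program obfuscation [HIJ+16, ASY22], which is not known to follow from LWE. Obfuscation could replace Theorem 2 in our rule. We show that LWE is enough.

Two earlier ideas enter the construction. The first is to split the decryption of a homomorphic ciphertext between two parties, and to feed the resulting shares into further encrypted computation [DHRW16]; see also [BKS19]. The second is due to Forster and Wolf [FW11], who approximate arbitrary two-party non-signaling boxes by adaptive use of boxes that control only the parity of two bits. Our alignment process is in that spirit. We apply it to a secretly relabeled copy of Marden's cycle, and the relabeling is what gives privacy.

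## 2 Preliminaries

Let G be a finite game with players $N=\{1,\dots,n\}$, $n\ge2$, joint action set $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_n$, and rational payoffs $U_i:\mathcal A\to\mathbb Q$. A distribution $q$ on $\mathcal A$ is a *correlated equilibrium* if

$$\sum_{a_{-i}}q(a_{-i}\mid a_i)\,\big[U_i(a_i',a_{-i})-U_i(a_i,a_{-i})\big]\le 0 \tag{1}$$

for all $i$, all $a_i$ of positive probability, and all $a_i'$. It is *efficient* if it maximizes the sum of expected payoffs among correlated equilibria.

The game is repeated in periods $t=1,2,\dots$. A rule is *completely uncoupled* if $a_i(t)$ is computed from player $i$'s private coin tosses and from $\{a_i(\tau),U_i(a(\tau))\}_{\tau<t}$. The rule may depend on $n$, $\mathcal A$ and $i$, but not on the payoff functions. Different players' coins are independent.

We test a rule against deviators who have more information than this. Define

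$$H(t)=(a(1),\dots,a(t-1)),\qquad V_i(t)=\big(H(t),\ \text{the coins of } i \text{ up to period } t,\ a_i(t)\big).$$

If $U_i$ is one-to-one, then $V_i(t)$ is exactly what a player who knows the game can infer just before acting.

A function is *negligible* if it decays faster than every inverse polynomial. For two sequences of random variables we write $X\approx Y$ if every polynomial-size family of circuits distinguishes them with negligible advantage. The sequences are indexed either by $t$ or by a security parameter $\kappa$.

The LWE assumption [Reg09] says that noisy random linear equations are indistinguishable from uniform ones. We assume its usual version with subexponential modulus-to-noise ratio, against polynomial-size circuits. We use it only through three known consequences.

**Fact 1 (Homomorphic encryption with nearly linear decryption [GSW13]).** There are polynomial-time algorithms Gen, Enc and Eval, with Eval deterministic, as follows. Gen$(1^\kappa,1^\Delta)$ outputs a public key $pk$ and a secret $s\in\mathbb Z_Q^d$. Here $Q$ is a power of two, $Q$ and $d$ are determined by $\kappa$ and $\Delta$, and $d\log Q\le \mathrm{poly}(\kappa,\Delta)$.

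- For every string $x$ and every one-output Boolean circuit $f$ of depth at most $\Delta$, the vector $c=\mathrm{Eval}(pk,f,\mathrm{Enc}(pk,x))\in\mathbb Z_Q^d$ satisfies
$$\langle c,s\rangle\equiv f(x)\,Q/2+e \pmod Q,\qquad |e|\le 2^{-\kappa}Q. \tag{2}$$
- If $\Delta$ and $|x|$ are polynomial in $\kappa$, then $(pk,\mathrm{Enc}(pk,x))\approx(pk,\mathrm{Enc}(pk,0^{|x|}))$.

**Fact 2 (Pseudorandom functions [GGM86]).** For every polynomial output length there is a polynomial-time keyed function $F_K$ on $\{0,1\}^\kappa$ that polynomial-size oracle circuits cannot distinguish from a random function.

**Fact 3 (Secure computation [GMW87; Gol04, Chapter 7]).** Let a polynomial-time randomized algorithm output $(k_1,\dots,k_n)$. There is a polynomial-time protocol over a public broadcast channel, with a fixed schedule of bits, that gives $k_i$ to player $i$ and is secure in the following sense. For $S=\emptyset$ or $S=\{i\}$, let $\mathrm{View}_S$ consist of all broadcasts and the coins of $S$. Some polynomial-time algorithm Sim satisfies

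$$(\mathrm{View}_S,k_1,\dots,k_n)\approx(\mathrm{Sim}(1^\kappa,k_S),k_1,\dots,k_n).$$

The outputs on the left come from the protocol, and those on the right come from the algorithm. The public-key encryption and oblivious transfer needed here follow from LWE [Reg09, PVW08].

## 3 Algorithm Description

Informally, the rule works as follows.

- The players discover the game and write an efficient correlated equilibrium as a list of joint actions. This is the cycle of [Mar13].
- In each period, every player shuffles his own copy of the list by a sequence of swaps. All players then read the same position.
- For each proposed swap, each player computes a bit that tells him whether to make it. An imaginary referee controls only whether one designated player's bit agrees with the others' bits.
- This limited control is enough to align the shuffles, up to secret relabelings that do not change any player's action. The relabelings stop a player from learning more than his own action.
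- The referee is a computation on encrypted data, which every player carries out alone. It needs keys, and the players occasionally renew these by signaling through their actions.

### 3.1 Notation

A *list* is a map $\lambda:[M]\to\mathcal A$, where $[M]=\{1,\dots,M\}$ and $2\le M\le\kappa$. Write $\lambda_i(m)$ for player $i$'s component of $\lambda(m)$. Write $q_\lambda$ for the law of $\lambda(m)$ when $m$ is uniform. Permutations of $[M]$ are composed as functions. Player $i$'s *relabelings* form the group

$$\Gamma_i=\{\sigma:\ \lambda_i\circ\sigma=\lambda_i\}.$$

A uniform element of $\Gamma_i$ sends any given position to a uniform position among those where player $i$ has the same action.

There are $L=(n-1)\kappa^4$ *steps*. The *designated player* at step $\ell$ is $j_\ell=1+\lceil \ell/\kappa^4\rceil$. Thus each of the players $2,\dots,n$ is designated for $\kappa^4$ consecutive steps.

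For $w\in\mathbb Z_Q$, let $\mathrm{top}(w)$ be 0 if $w\in\{0,\dots,Q/2-1\}$, and 1 otherwise. To *derive* a tuple from a string means to apply a fixed polynomial-time sampler. On a uniform string, its output is within statistical distance $2^{-\kappa}$ of a uniform tuple. Inputs $t$ to a pseudorandom function are read modulo $2^\kappa$.

### 3.2 Formal Algorithm Description

We first describe the referee, then the keys that replace him, and then the learning rule.

**Alignment Process.** The inputs are relabelings $\sigma_i\in\Gamma_i$, transpositions $\tau_1,\dots,\tau_L$ of $[M]$, and bits $r_1,\dots,r_L$. Each player has a permutation $g_i$, initially the identity. Throughout, put $\pi_i=\sigma_i^{-1}g_i$. Step $\ell$, with $j=j_\ell$, is as follows.

- Set $b_\ell=1$ if $\pi_j\tau_\ell$ agrees with $\pi_1$ at more positions than $\pi_j$ does. Otherwise set $b_\ell=0$.
- Update
$$g_j\leftarrow g_j\,\tau_\ell^{\,r_\ell\oplus b_\ell},\qquad g_i\leftarrow g_i\,\tau_\ell^{\,r_\ell}\quad(i\ne j). \tag{3}$$

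Note that $b_\ell$ depends only on the relabelings, on $\tau_1,\dots,\tau_\ell$, and on $r_1,\dots,r_{\ell-1}$.

**Key Generation.** The algorithm Setup$(1^\kappa)$ draws two independent pseudorandom function keys: a *common* key $K$ and a *hidden* key $K^h$. For $\ell=1,\dots,L$ it draws

$$(pk_\ell,s_\ell)\leftarrow\mathrm{Gen}(1^\kappa,1^\Delta),\qquad z_\ell\ \text{uniform in }\mathbb Z_Q^d,\qquad C_\ell\leftarrow \mathrm{Enc}\big(pk_\ell,(K^h,z_1,\dots,z_{\ell-1})\big).$$

The depth $\Delta$ is fixed below. Player $i$'s *share* at step $\ell$ is

$$z_\ell^i=\begin{cases}z_\ell+s_\ell& \text{if } i=j_\ell,\\ z_\ell&\text{otherwise.}\end{cases}$$

His key is $k_i=\big(i,K,(pk_\ell,C_\ell,z^i_\ell)_{\ell\le L}\big)$. The keys do not depend on any list or game.

**Recommendations.** The deterministic algorithm Rec$(k_i,t,\lambda)$ first derives from $F_K(t)$ transpositions $\tau_1,\dots,\tau_L$, offsets $u_1,\dots,u_L\in\mathbb Z_Q$, and a position $m\in[M]$. For $\ell=1,\dots,L$ in turn it computes

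$$c_\ell=\mathrm{Eval}(pk_\ell,f_\ell,C_\ell).$$

Here $f_\ell$ is the circuit that acts as follows on input $(K^h,z_1,\dots,z_{\ell-1})$.

1. Derive $(\sigma_1,\dots,\sigma_n)\in\Gamma_1\times\dots\times\Gamma_n$ from $F_{K^h}(t)$.
2. For each $k<\ell$, compute
$$r_k=\mathrm{top}(\langle c_k,z_k\rangle+u_k). \tag{4}$$
3. Run the alignment process with these values and output $b_\ell$.

The circuit contains as constants $t$, the partitions of $[M]$ induced by $\lambda_1,\dots,\lambda_n$, the transpositions $\tau_1,\dots,\tau_\ell$, and the values $c_k,u_k$ for $k<\ell$. These are common to all players, so all players obtain the same $c_\ell$. Finally player $i$ sets

$$y_\ell^i=\mathrm{top}(\langle c_\ell,z_\ell^i\rangle+u_\ell),\qquad \hat g_i=\tau_1^{\,y^i_1}\cdots\tau_L^{\,y^i_L},\qquad \mathrm{Rec}(k_i,t,\lambda)=\lambda_i(\hat g_i(m)). \tag{5}$$

Because the earlier ciphertexts are constants, $f_\ell$ never runs Eval, and the depth does not compound from step to step. Items 1 and 3 have circuits of size at most a polynomial $P(\kappa)$ that does not depend on $\Delta$. Item 2 consists of parallel inner products and has depth $O(\log^2(d\log Q))=O(\log^2(\kappa\Delta))$. After enlarging $P$, the choice $\Delta=2P(\kappa)$ therefore bounds the depth of every $f_\ell$. Hence Setup and Rec run in polynomial time.

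**Agent Dynamics.** Fix $\gamma\in(0,1)$.

- *Discovery.* The players run through $\mathcal A$ in a fixed order, so each learns his own payoff function. Each then broadcasts it in a self-delimiting code, by the method below. All compute the lexicographically first efficient correlated equilibrium $q^*$, which is rational.

- *Broadcasting.* To let player $j$ *show* a bit $\beta$, the players run through all triples $(a_j^0,a_j^1,a_{-j})$ in a fixed order and play $(a_j^\beta,a_{-j})$. Any player whose payoff ever depends on $j$'s action can read $\beta$. To *broadcast* $\beta$, the sender starts with the bit $\beta$ and everyone else starts with 0. In each of $n-1$ rounds, every player in turn shows his current bit. A player who reads a 1 changes his own bit to 1.

After discovery come epochs $\kappa=2,3,\dots$, each with two stages.

- *Key stage.* Using fresh coins, the players run the protocol of Fact 3 for Setup$(1^\kappa)$, broadcasting each message. This takes $O(\kappa^c)$ periods, where $c$ does not depend on the payoffs.

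- *Play stage.* For the next $\kappa^p$ periods, where $p=\lceil (c+1)/\gamma\rceil$, player $i$ plays $a_i(t)=\mathrm{Rec}(k_i,t,\lambda)$ and ignores his payoffs. Here $\lambda$ is a canonical list with $q_\lambda=q^*$ if one of length at most $\kappa$ exists. Otherwise it is a canonical rounding of $q^*$ to a list of length $\kappa$.

## 4 Main Result

We use the same condition on payoffs as [You09, Mar13].

**Definition 1 (Interdependence).** A game is *interdependent* if, for each $a\in\mathcal A$ and each nonempty proper subset $J\subset N$, some change in the actions of $J$ at $a$ changes the payoff of some player outside $J$.

**Theorem 1.** *Assume LWE. Let G be an interdependent game with rational payoffs, and suppose all players follow the above dynamics. The rule is completely uncoupled. For fixed $n$, $\mathcal A$ and $\gamma$, its running time in period $t$ is polynomial in $t$ and the length of the payoffs. The empirical frequencies of play converge almost surely to the efficient correlated equilibrium $q^*$.*

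*Moreover, there is a deterministic set $B$ of periods, with $|B\cap[1,T]|=O(T^\gamma)$, such that the following hold as $t\to\infty$ outside $B$.*

*(i) $(H(t),a(t))\approx(H(t),\tilde a)$, where $\tilde a$ is an independent draw from $q^*$.*

*(ii) For each player $i$, $(V_i(t),a_{-i}(t))\approx(V_i(t),\tilde a_{-i})$, where $\tilde a_{-i}$ is a fresh draw from $q^*(\cdot\mid a_i(t))$.*

*(iii) For each player $i$ and each polynomial-size family of circuits $D_t$ with values in $\mathcal A_i$, there is a negligible function $\nu$ such that*

$$\mathbf E\big[U_i\big(D_t(V_i(t)),a_{-i}(t)\big)\big]\le \mathbf E\big[U_i(a(t))\big]+\nu(t).$$

Conclusion (iii) also covers a player who deviates repeatedly outside $B$, using any polynomial-time strategy. The others ignore those periods, so their play is unchanged. His actions are then efficiently computable from $V_i(t)$ in the run without deviations.

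The proofs of (i) and (ii) use only that $q^*$ is rational. The players can therefore select an efficient coarse correlated equilibrium instead, as in [Mar13]. By (i), conclusion (iii) then holds for deviations that depend only on $H(t)$.

Theorem 1 rests on the following result. It says that one set of keys acts as a mediator for all short lists.

**Theorem 2.** *Assume LWE and fix $n\ge 2$. Let $T$ be polynomial in $\kappa$. For each $\kappa$, fix lists $\lambda^1,\dots,\lambda^T$ of lengths between $2$ and $\kappa$, with entries of polynomial size. Draw $(k_1,\dots,k_n)$ from Setup$(1^\kappa)$ and put $a_i(t)=\mathrm{Rec}(k_i,t,\lambda^t)$. Then:*

*(a) $(a(t))_{t\le T}$ is indistinguishable from independent draws from $q_{\lambda^1},\dots,q_{\lambda^T}$.*

*(b) For each single player $i$,*
$$\big(k_i,(a(t))_{t\le T}\big)\approx\big(k_i,(a_i(t),\tilde a_{-i}(t))_{t\le T}\big),$$
*where, given $k_i$, the $\tilde a_{-i}(t)$ are independent draws from $q_{\lambda^t}(\cdot\mid a_i(t))$.*

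### 4.1 Proof of Theorem 2

Take $\kappa$ large enough that $T<2^\kappa$. We show that the referee aligns the shuffles, that the players reproduce his process, and that one key reveals nothing about the relabelings.

**Lemma 1.** *In the alignment process, suppose each $\tau_\ell$ is a uniform transposition conditional on the relabelings and on $(\tau_k,r_k)_{k<\ell}$. The bits $r_\ell$ may otherwise be arbitrary. Then, with probability at least $1-n\kappa e^{-\kappa}$, the process ends with $\pi_1=\dots=\pi_n$.*

*Proof.* Let $\delta_i$ be the number of positions at which $\pi_i$ and $\pi_1$ differ. By (3), step $\ell$ first replaces $\pi_{j_\ell}$ by $\pi_{j_\ell}\tau_\ell^{b_\ell}$, and then multiplies every $\pi_i$ on the right by $\tau_\ell^{r_\ell}$. The second operation changes no $\delta_i$. So $\delta_{j_\ell}$ falls strictly if $b_\ell=1$, and no other change occurs.

Suppose $j=j_\ell$ and $\delta_j>0$. Choose $v$ with $\pi_j(v)\ne\pi_1(v)$, and let $v'=\pi_j^{-1}(\pi_1(v))$. Then $v'\neq v$, and $\pi_j(v')=\pi_1(v)\ne\pi_1(v')$. Both positions are thus disagreements, and the transposition $(v\ v')$ removes the one at $v$. Hence $b_\ell=1$ with conditional probability at least $\kappa^{-2}$.

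Divide player $j$'s steps into $\kappa$ runs of $\kappa^3$ steps. A run that starts with $\delta_j>0$ fails to reduce it with probability at most $(1-\kappa^{-2})^{\kappa^3}\le e^{-\kappa}$. Initially $\delta_j\le\kappa$. A union bound over runs and players finishes the proof. ∎

For each $t$, define the *reference run* as the alignment process with the following inputs: the relabelings $\sigma_i(t)$ derived from $F_{K^h}(t)$, the transpositions derived from $F_K(t)$, and the bits (4) for all $k\le L$. Let $\pi_i(t)$ be its final permutations. Write $m(t)$ and $\hat g_i(t)$ for the position and permutation in (5).

**Lemma 2.** *Except with negligible probability, the following holds for all $t\le T$ and all $i$:*

$$a(t)=\lambda^t\big(\pi_1(t)(m(t))\big)=\lambda^t\big(\sigma_i(t)^{-1}\hat g_i(t)(m(t))\big). \tag{6}$$

*Proof.* The common key $K$ is independent of everything else drawn by Setup, and it is used only through values of $F_K$. Given the other data, (6) can be checked in polynomial time with oracle access to $F_K$. By Fact 2, we may therefore assume that all transpositions, offsets and positions are independent and uniform, and independent of the other data.

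Fix $t$ and omit it from the notation. For $k<\ell$, the bit $r_k$ depends on the transpositions and offsets only through those of index at most $k$. So Lemma 1 applies to the reference run.

On the plaintext of $C_\ell$, the circuit $f_\ell$ outputs the bit $b_\ell$ of the reference run. By (2),

$$\langle c_\ell,s_\ell\rangle\equiv b_\ell Q/2+e_\ell,\qquad |e_\ell|\le 2^{-\kappa}Q.$$

Put $w_\ell=\langle c_\ell,z_\ell\rangle+u_\ell$. For $i\ne j_\ell$ we have $y^i_\ell=\mathrm{top}(w_\ell)=r_\ell$. For the designated player,

$$y_\ell^{j_\ell}=\mathrm{top}(w_\ell+b_\ell Q/2+e_\ell)=\mathrm{top}(w_\ell+e_\ell)\oplus b_\ell .$$

At most $2|e_\ell|$ residues $w$ satisfy $\mathrm{top}(w+e_\ell)\ne\mathrm{top}(w)$. The offset $u_\ell$ is not used in computing $c_\ell$, so $w_\ell$ is uniform given $e_\ell$. Thus $y_\ell^{j_\ell}=r_\ell\oplus b_\ell$ except with probability at most $2^{1-\kappa}$.

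Compare (3) and (5). Outside an event of probability at most $2^{1-\kappa}L+n\kappa e^{-\kappa}$, we have $\hat g_i=g_i=\sigma_i\pi_1$ for every $i$. Since $\sigma_i\in\Gamma_i$,

$$a_i=\lambda_i(\sigma_i\pi_1(m))=\lambda_i(\pi_1(m)).$$

This gives both equalities in (6). Now take a union bound over $t$. ∎

Let $\bar k_i$ be generated like $k_i$, except that every $C_\ell$ encrypts a string of zeros of the same length. Then $\bar k_i$ is independent of $K^h$.

**Lemma 3.** *For each $i$, $(k_i,K^h)\approx(\bar k_i,K^h)$.*

*Proof.* For $0\le\ell\le L$, let $X_\ell$ be the pair consisting of player $i$'s key and $K^h$, when $C_{\ell+1},\dots,C_L$ encrypt zeros and the earlier ciphertexts are unchanged. Then $X_L=(k_i,K^h)$ and $X_0=(\bar k_i,K^h)$.

In both $X_\ell$ and $X_{\ell-1}$, no plaintext contains $z_\ell$. So $z_\ell$ enters only through the single share $z^i_\ell$. Whether this share is $z_\ell$ or $z_\ell+s_\ell$, it is uniform and independent of all the other components. It can therefore be sampled without $s_\ell$.

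Now sample $K$, $K^h$, the share $z_\ell^i$, and all the data of the steps other than $\ell$. This fixes the string $x=(K^h,z_1,\dots,z_{\ell-1})$ independently of $(pk_\ell,s_\ell)$. Adding $(pk_\ell,\mathrm{Enc}(pk_\ell,x))$ produces $X_\ell$. Adding $(pk_\ell,\mathrm{Enc}(pk_\ell,0^{|x|}))$ produces $X_{\ell-1}$.

A circuit that distinguishes $X_L$ from $X_0$ with advantage $\eta$ distinguishes some adjacent pair with advantage at least $\eta/L$. Fixing the best value of the sampled data gives a circuit that breaks the encryption with that advantage. Since $L$ is polynomial, Fact 1 implies that $\eta$ is negligible. ∎

*Proof of (a).* By Lemma 2, we may replace $a(t)$ by $\lambda^t(\pi_1(t)(m(t)))$. The distinguisher does not see $K$, so we may again treat the values derived from $F_K$ as independent and uniform. The positions $m(t)$ are not used in the reference runs. Hence the positions $\pi_1(t)(m(t))$ are independent and uniform, which proves (a).

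*Proof of (b).* The last expression in (6) can be computed in polynomial time from $k_i$ and the values of $F_{K^h}$. Call the resulting sequence of joint actions $\Psi(k_i,F_{K^h})$, and let $R$ be a truly random function. Then

$$\big(k_i,(a(t))_t\big)\approx\big(k_i,\Psi(k_i,F_{K^h})\big)\approx\big(\bar k_i,\Psi(\bar k_i,F_{K^h})\big)\approx\big(\bar k_i,\Psi(\bar k_i,R)\big)\approx\big(k_i,\Psi(k_i,R)\big).$$

The first step is Lemma 2. The second and fourth follow from Lemma 3. The third follows from Fact 2, because $\bar k_i$ is independent of $K^h$.

In the last experiment, condition on $k_i$. This fixes $v(t)=\hat g_i(t)(m(t))$ and $a_i(t)=\lambda^t_i(v(t))$. Up to negligible statistical error, the $\sigma_i(t)$ are independent uniform relabelings. So the positions $\sigma_i(t)^{-1}(v(t))$ are independent, and each is uniform on $\{v:\lambda_i^t(v)=a_i(t)\}$. The entry of $\lambda^t$ at such a position has $i$-th component $a_i(t)$, and its other components have law $q_{\lambda^t}(\cdot\mid a_i(t))$. This proves (b). ∎

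### 4.2 Proof of Theorem 1

*Broadcasting works.* Draw an edge $j\to i$ if $U_i$ depends on $a_j$ at some joint action. Let $J$ be a nonempty proper set of players, and make the change in Definition 1 one coordinate at a time. Some single change affects a player outside $J$, so an edge leaves $J$. The graph is therefore strongly connected, and a broadcast bit reaches everyone within $n-1$ rounds. Each player uses only his own payoffs and coins.

*Counting periods.* Let $B$ consist of discovery and all key stages. Discovery has a finite length determined by G. If $T$ lies in epoch $\kappa$, then $T\ge(\kappa-1)^p$, and

$$|B\cap[1,T]|=O(\kappa^{c+1})=O(T^\gamma).$$

Every period $t$ of epoch $\kappa$ satisfies $\kappa\le t\le\mathrm{poly}(\kappa)$. This gives the bound on running time. It also shows that "polynomial" and "negligible" mean the same in $t$ as in $\kappa$. For all large $\kappa$, the list in use satisfies $q_\lambda=q^*$.

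If (i) or (ii) failed, it would fail along a sequence containing at most one period from each epoch. So it suffices to consider one arbitrary play period $t=t(\kappa)$ in each epoch. Everything before epoch $\kappa$ is independent of that epoch's coins and can be sampled in time polynomial in $\kappa$. The joint actions in the key stage are efficiently computable from the broadcast bits.

*Proof of (i).* By Fact 3 with $S=\emptyset$, we may draw the keys from Setup and replace the key stage by a simulation independent of them. By Theorem 2(a), we may then replace the play stage by independent draws from $q^*$. In this experiment $a(t)$ has law $q^*$ and is independent of $H(t)$. The history in this experiment is indistinguishable from the real one, so (i) follows.

*Proof of (ii).* By Fact 3 with $S=\{i\}$, we may draw the keys from Setup and generate player $i$'s view of the key stage from $k_i$ alone. By Theorem 2(b), we may then replace the others' actions throughout the play stage by independent conditional draws from $q^*$. Mark the variables of this experiment with a prime. Given $V_i'(t)$, the law of $a'_{-i}(t)$ is exactly $q^*(\cdot\mid a_i'(t))$. Therefore

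$$(V_i(t),a_{-i}(t))\approx(V_i'(t),a'_{-i}(t))\overset{d}{=}(V_i'(t),\tilde a'_{-i})\approx(V_i(t),\tilde a_{-i}).$$

The last step holds because $V_i'(t)\approx V_i(t)$ and the fresh draw can be made efficiently.

*Proof of (iii).* The gain from $D_t$ is a bounded, efficiently computable function of $(V_i(t),a_{-i}(t))$. By (ii), its expectation changes negligibly when $a_{-i}(t)$ is replaced by $\tilde a_{-i}$. After this replacement, (1) shows that its conditional expectation given $V_i(t)$ is at most zero.

*Frequencies.* Consider the event that the frequency of some joint action in the play stage of epoch $\kappa$ differs from its probability under $q^*$ by more than $\kappa^{-1/3}$. This event is efficiently testable. By Fact 3, Theorem 2(a) and Hoeffding's inequality, its probability is negligible. By the Borel–Cantelli lemma it almost surely occurs only finitely often. The set $B$ has density zero, and each epoch is a vanishing fraction of the elapsed time. Hence the empirical frequencies converge to $q^*$ almost surely. ∎

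### 4.3 The Role of the Assumptions

The bound on the deviator's computation cannot be removed. The following standard argument develops the observation in [BMS15] that play is a product distribution given the history.

**Proposition 1.** *Consider any game and any completely uncoupled rule. Suppose that for every player and every sequence of maps $D_t(H(t))$, efficient or not, the average expected gain from deviating has nonpositive upper limit. Then every limit point of the expected empirical distribution is a mixture of Nash equilibria.*

*Proof.* The coin sequences that produce a given history form a product set. So, given $H(t)$, the actions are independent, with some mixed profile $x(t)$. Define

$$\rho(x)=\sum_i\Big[\max_{a_i}U_i(a_i,x_{-i})-U_i(x)\Big].$$

This function is continuous and nonnegative, and it vanishes exactly at Nash equilibria. Taking $D_t$ to be a best reply to $x_{-i}(t)$ gives $\frac1T\sum_{t\le T}\mathbf E\,\rho(x(t))\to0$. Hence, for $t$ uniform in $[T]$, every weak limit of the law of $x(t)$ is supported on Nash equilibria. The expected empirical distribution is the mean of the corresponding product distributions. ∎

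Some assumption of public-key strength is also needed for conclusions (i) and (ii); compare [HNR13]. Run the rule twice independently in Chicken, stopping just before a late period outside $B$. Let Row announce whether her two pending actions differ. If they do, Column learns their order with probability 1/3 and otherwise learns nothing about it, and Row cannot tell which happened. Up to negligible error, this is an oblivious transfer.

## 5 Conclusion

Under LWE, in interdependent games with rational payoffs, synchronized players who see only their own payoffs can learn to act as if a trusted mediator were advising them. They do so in all but a vanishing fraction of periods, as judged by any single computationally bounded player. In this sense the gap left in [Mar13] can be closed for correlated as well as coarse correlated equilibria. Proposition 1 shows that, against unbounded deviators who see the history, only mixtures of Nash equilibria remain.

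The rule has three limitations. First, it assumes compliance in the signaling periods, including truthful reporting of payoffs; see [SM26] for an obstruction to deviation-proof welfare maximization. Second, two players who pool their keys can decrypt the hidden key, so it does not resist coalitions. Third, it is far more elaborate than trial and error learning and needs a common start. It remains open whether oblivious transfer alone suffices for Theorem 1, and whether LWE suffices for a version of Theorem 2 that resists coalitions.

## References

[ASY22] D. Abram, P. Scholl, and S. Yakoubov. Distributed (correlation) samplers: How to remove a trusted dealer in one round. *EUROCRYPT*, 2022.

[Aum74] R. J. Aumann. Subjectivity and correlation in randomized strategies. *Journal of Mathematical Economics*, 1:67–96, 1974.

[Bar92] I. Bárány. Fair distribution protocols or how the players replace fortune. *Mathematics of Operations Research*, 17:327–340, 1992.

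[BCG+19] E. Boyle, G. Couteau, N. Gilboa, Y. Ishai, L. Kohl, and P. Scholl. Efficient pseudorandom correlation generators: Silent OT extension and more. *CRYPTO*, 2019.

[BKS19] E. Boyle, L. Kohl, and P. Scholl. Homomorphic secret sharing from lattices without FHE. *EUROCRYPT*, 2019.

[BMS15] H. P. Borowski, J. R. Marden, and J. S. Shamma. Learning efficient correlated equilibria. arXiv:1512.02160, 2015.

[DHR00] Y. Dodis, S. Halevi, and T. Rabin. A cryptographic solution to a game theoretic problem. *CRYPTO*, 2000.

[DHRW16] Y. Dodis, S. Halevi, R. D. Rothblum, and D. Wichs. Spooky encryption and its applications. *CRYPTO*, 2016.

[FW11] M. Forster and S. Wolf. Bipartite units of nonlocality. *Physical Review A*, 84:042112, 2011.

[FY06] D. P. Foster and H. P. Young. Regret testing: Learning to play Nash equilibrium without knowing you have an opponent. *Theoretical Economics*, 1:341–367, 2006.

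[GGM86] O. Goldreich, S. Goldwasser, and S. Micali. How to construct random functions. *Journal of the ACM*, 33:792–807, 1986.

[GMW87] O. Goldreich, S. Micali, and A. Wigderson. How to play any mental game. *STOC*, 1987.

[Gol04] O. Goldreich. *Foundations of Cryptography, Volume II*. Cambridge University Press, 2004.

[Gos98] O. Gossner. Repeated games played by cryptographically sophisticated players. CORE discussion paper, 1998.

[GSW13] C. Gentry, A. Sahai, and B. Waters. Homomorphic encryption from learning with errors: Conceptually-simpler, asymptotically-faster, attribute-based. *CRYPTO*, 2013.

[HIJ+16] S. Halevi, Y. Ishai, A. Jain, E. Kushilevitz, and T. Rabin. Secure multiparty computation with general interaction patterns. *ITCS*, 2016.

[HNR13] P. Hubáček, J. B. Nielsen, and A. Rosen. Limits on the power of cryptographic cheap talk. *CRYPTO*, 2013.

[HPS14] J. Y. Halpern, R. Pass, and L. Seeman. The truth behind the myth of the folk theorem. *ITCS*, 2014.

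[Leh91] E. Lehrer. Internal correlation in repeated games. *International Journal of Game Theory*, 19:431–456, 1991.

[Mar13] J. R. Marden. Selecting efficient coarse correlated equilibria through distributed learning. Extended abstract, 2013.

[MYP14] J. R. Marden, H. P. Young, and L. Y. Pao. Achieving Pareto optimality through distributed learning. *SIAM Journal on Control and Optimization*, 52:2753–2770, 2014.

[PVW08] C. Peikert, V. Vaikuntanathan, and B. Waters. A framework for efficient and composable oblivious transfer. *CRYPTO*, 2008.

[PY12] B. S. R. Pradelski and H. P. Young. Learning efficient Nash equilibria in distributed systems. *Games and Economic Behavior*, 75:882–897, 2012.

[Reg09] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM*, 56(6), 2009.

[SM26] V. Shah and J. R. Marden. On the fragility of efficiency: Uncoupled learning with a deviant. arXiv:2610.06548, 2026.

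[You09] H. P. Young. Learning by trial and error. *Games and Economic Behavior*, 65:626–643, 2009.
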